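# WORST-CASE BLIND EXTRACTION BASED ON SPARSITY ALONE REQUIRES EXPONENTIAL PRECISION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The ℓ₀-norm is known to extract the sparsest of $N_s$ arbitrarily dependent sources when their sparsity levels roughly double from one source to the next. We ask whether a finer description of each source can avoid this exponential cost. We allow the finest description that sparsity measures can provide: the sorted magnitudes of every source, known within a tolerance $\delta$ relative to its peak. For arbitrary dependence and arbitrary invertible mixing, the largest $\delta$ at which such a description can guarantee extraction, over all methods and record lengths, is $2^{-\Theta(N_s)}$. Doubling sparsity levels and a thresholded ℓ₀-norm attain this order, up to the constant in the exponent. The main step is a dimension-free cancellation theorem: the samples of any $n$ unit-peak signals can be reordered and signed so that a combination with largest gain 1 never exceeds $5\cdot2^{-n/29}$ in modulus.

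***Index Terms***— Blind source extraction, dependent sources, ℓ₀-norm, rearrangements, noise margin.

## 1. INTRODUCTION

Blind source extraction (BSE) seeks one source from several linear mixtures with unknown coefficients [1]. Guarantees for BSE usually rest on a joint property of the sources, such as independence [1], disjoint supports [3] or a prescribed form of dependence [4, 5].

Duarte et al. [2] found a guarantee that uses no joint property. They proved that ℓ₀-norm minimization extracts $\mathbf s_1$ whenever

$$\|\mathbf s_j\|_0>\|\mathbf s_1\|_0+\sum_{i<j}\|\mathbf s_i\|_0,\qquad j=2,\dots,N_s. \tag{1}$$

For two sources, they also examined a thresholded count and its noise margin. Condition (1) is expensive, since it needs at least $3\cdot2^{N_s-2}$ samples. However, it retains only one number per source. The ℓ_p-norms, the Gini index and the other usual sparsity measures [6] also see the amplitudes, and Section 2 shows that, in exact arithmetic, amplitudes can remove the doubling altogether. Can they do so with a reasonable noise margin?

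We show that they cannot. Whatever sorted magnitudes are prescribed for the sources, extraction under arbitrary dependence and arbitrary invertible mixing becomes impossible once the samples are uncertain by more than $5\cdot2^{-(N_s-1)/29}$ of the peak value. Conversely, for sources satisfying (1) whose active samples have equal magnitudes, a blind thresholded ℓ₀ criterion tolerates an uncertainty of $2^{-N_s-3}$. Thus (1) is optimal in this respect, up to the constant in the exponent.

The negative result comes from a theorem on cancellation between rearranged signals. The closest work we know keeps the gains fixed. Joint mixability asks when variables with given laws can have a constant sum. It has been characterized for special families [7], and its discrete version is NP-complete [8]. Niles-Weed, Sadovsky and Shkrob [9] balance vectors using one sign and one permutation per vector. With unit gains, no general bound can decay with the number $n$ of signals, because an odd number of $\pm1$ signals never sums to less than 1 in modulus. Exponential decay is known for signed sums of random Gaussian vectors [10], but the exponent is $n$ divided by the dimension. By choosing the gains together with the order and signs of the samples, we obtain exponential decay for all signals, with no dependence on the dimension.

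Section 2 sets up the problem and collects three tools. Section 3 proves the cancellation theorem and applies it to BSE. Section 4 works out an example, and Section 5 concludes.

## 2. PRELIMINARY OBSERVATIONS

The sources $\mathbf s_1,\dots,\mathbf s_{N_s}\in\mathbb R^{N_d}$, with $N_d\ge N_s\ge2$, are the rows of $\mathbf S$. We observe $\mathbf X=\mathbf{AS}$, where $\mathbf A$ is any invertible matrix. An output is $\mathbf y^T=\mathbf w^T\mathbf X=\mathbf g^T\mathbf S$, and the $g_i$ are its gains. As in [2], $\|\mathbf y\|_0^{(\epsilon)}$ is the number of samples of modulus greater than $\epsilon$.

Let $\mathbf s^\downarrow$ list the magnitudes of the samples of $\mathbf s$ in nonincreasing order. A *profile* is a vector $\mathbf u$ with $1=u(1)\ge\dots\ge u(N_d)\ge0$. It is *flat* if all its entries are 0 or 1. Given profiles $\mathbf u_i$, we call $\mathbf S$ *$\delta$-admissible* if

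$$\|\mathbf s_i^\downarrow-\mathbf u_i\|_\infty\le\delta\quad\text{for all }i.$$

Equivalently, each $\mathbf s_i$ is uniformly within $\delta$ of a signal obtained from $\mathbf u_i$ by reordering and signing its entries.

The profiles *permit extraction at tolerance $\delta$* if some map $\mathbf X\mapsto\hat{\mathbf s}$ achieves $\min_\pm\|\hat{\mathbf s}\pm\mathbf s_1\|_\infty<1/2$ for every invertible $\mathbf A$ and every $\delta$-admissible $\mathbf S$. The map may depend on the profiles. We write $\delta^*(N_s)$ for the supremum of these tolerances over all profiles and all $N_d\ge N_s$.

**Exact arithmetic needs no doubling.** Suppose that, before normalization, the nonzero magnitudes of all the sources are algebraically independent over $\mathbb Q$. Let $I\neq\emptyset$ be the support of $\mathbf g$. Let $Z$ be the set of instants at which $\mathbf y$ vanishes while some source in $I$ does not.

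We claim that $|Z|<|I|$. Otherwise, take a minimal nonempty $Z'\subseteq Z$ on which at most $|Z'|$ sources of $I$ are active. By minimality and Hall's theorem, these sources can be perfectly matched to $Z'$. The corresponding square submatrix of $\mathbf S$ is then nonsingular by algebraic independence, although it annihilates their nonzero gains. This contradiction proves the claim.

Hence $\|\mathbf y\|_0>\|\mathbf s_j\|_0-N_s$ for every $j\in I$. The ℓ₀-norm therefore extracts $\mathbf s_1$ as soon as $\|\mathbf s_j\|_0\ge\|\mathbf s_1\|_0+N_s$ for all $j\ge2$.

**Three combinatorial tools.** The following lemmas are classical in substance. They are a one-sided form of Beck–Fiala rounding [11, 12], a repeated Euler splitting [13], and a finite form of Kakeya's argument on subsums [14].

**Lemma 1** *Let $\mathbf v_1,\dots,\mathbf v_n$ be random vectors taking finitely many values, each value having nonnegative coordinates with sum at most 1. One can select a value of each $\mathbf v_i$ so that every coordinate of $\sum_i\mathbf v_i$ is at least its expectation minus 1.*

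**Proof** Let $x_{io}$ be the probability that $\mathbf v_i$ takes its $o$-th value $\mathbf v_{io}$. We modify these numbers while keeping $\sum_ox_{io}=1$. Call $x_{io}$ free if it lies in $(0,1)$. Variables that are not free are never changed.

Suppose that $U>0$ indices $i$ have a free variable. Then there are at least $2U$ free variables, and they sum to $U$. Call a coordinate $c$ heavy if $\sum_{\text{free}}x_{io}v_{io}(c)>1$. Fewer than $U$ coordinates are heavy. The free variables can therefore move in a nonzero direction that preserves the $U$ normalizations and all heavy coordinates of $\sum x_{io}\mathbf v_{io}$. Move until a variable reaches 0 or 1, and repeat.

Each coordinate keeps its initial value until it first fails to be heavy. At that time the non-free variables contribute at least this value minus 1, and their contribution is never lost. □

**Lemma 2** *Let $E_i$ be finitely many disjoint sets whose sizes are powers of two, and let $E_i$ contain $m_{ic}$ elements of color $c$. The elements of each $E_i$ can be numbered $1,\dots,|E_i|$ so that, for all $p$ and $c$, the number of elements with color $c$ and number $p$ exceeds*

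$$\sum_{i:\,|E_i|\ge p}\frac{m_{ic}}{|E_i|}-1 .$$

**Proof** We show by induction on the largest size $q$ that the count falls short of the sum by at most $1-1/q$. The case $q=1$ is immediate.

For $q>1$, consider the elements of the sets of size $q$. Pair them within each set. Separately, pair them within each color, leaving at most one element per color unpaired. A union of two matchings is bipartite, so the elements can be divided into a left and a right part that separate every pair. Each set of size $q$ is halved. A color occurring $M$ times in these sets occurs at least $(M-1)/2$ times in each part.

Apply the induction hypothesis to the left halves together with the smaller sets. Apply it also to the right halves, adding $q/2$ to their numbers. Halving lowers the relevant sum by at most $1/q$, so the total shortfall is at most $(1-2/q)+1/q$. □

**Lemma 3** *Let $a_1\ge\dots\ge a_n\ge0$ satisfy $a_k\le\theta+\sum_{l>k}a_l$ for all $k$. Every real $b$ with $|b|\le\theta+\sum_la_l$ is within $\theta$ of some sum $\sum_l\pm a_l$.*

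**Proof** Give $a_1$ the sign of $b$. The remainder has modulus $\big||b|-a_1\big|\le\theta+\sum_{l>1}a_l$. Continue with $a_2,\dots,a_n$. □

## 3. LIMITS OF CONTRAST FUNCTIONS BASED ON SPARSITY

We first ask how far prescribed profiles can keep signals from cancelling one another. Define

$$\mu_n=\sup_{\mathbf u_1,\dots,\mathbf u_n}\ \min\Big\{\Big\|\sum_{i=1}^ng_i\mathbf s_i\Big\|_\infty:\ \mathbf s_i^\downarrow=\mathbf u_i,\ \|\mathbf g\|_\infty=1\Big\},$$

where the profiles may have any common length.

Flat profiles satisfying (1) give a lower bound. For each $j$, there is an instant at which $\mathbf s_j$ is active and $\mathbf s_1,\dots,\mathbf s_{j-1}$ are not. Hence $|g_j|\le\|\mathbf y\|_\infty+\sum_{i>j}|g_i|$, and downward induction gives $|g_j|\le2^{n-j}\|\mathbf y\|_\infty$. Thus

$$\mu_n\ge2^{-(n-1)}. \tag{2}$$

For two signals, no choice of amplitudes does better.

**Theorem 1 (Case of two signals)** $\mu_2=1/2$.

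**Proof** For $\mathbf g\in[0,1]^2$, let $P$ and $-Q$ be the largest and smallest entries of $g_1\mathbf u_1-g_2\mathbf u_2$, attained at $t$ and $t'$. Then

$$P+Q=g_1\big(u_1(t)-u_1(t')\big)-g_2\big(u_2(t)-u_2(t')\big)\le1,$$

because the two differences have the same sign and modulus at most 1. Move $\mathbf g$ along the segments from $(0,1)$ to $(1,1)$ to $(1,0)$. We have $P<Q$ at the start and $P>Q$ at the end, so $P=Q\le1/2$ somewhere. The reverse inequality is (2). □

Applying Theorem 1 along a binary tree gives only $\mu_n=O(1/n)$. The true decay is exponential, and the combination can be made to approach nonzero targets as well.

**Theorem 2 (General case)** *Let $\mathbf u_1,\dots,\mathbf u_n$ be profiles of any common length $N_d$. There are gains $\mathbf g\in[0,1]^n$ and an index $m$ with $g_m=1$ that have the following property. For every $\mathbf b$ with $\mathbf b^\downarrow\le\mathbf u_m$ entrywise, there are signals with $\mathbf s_i^\downarrow=\mathbf u_i$ such that*

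$$\Big\|\sum_{i=1}^ng_i\mathbf s_i-\mathbf b\Big\|_\infty\le5\cdot2^{-n/29}. \tag{3}$$

*In particular, $2^{-(n-1)}\le\mu_n\le5\cdot2^{-n/29}$.*

The idea is to make the scaled samples at each instant contain a nearly geometric sequence, running from the largest sample present down to an exponentially small one. Lemma 3 then supplies the signs. The difficulty is that each signal has a single gain. Raising it to supply a missing term also raises its larger samples, which must be cancelled in turn. A fixed point resolves this conflict.

**Proof** If $n<20$, the bound exceeds 2, and $\mathbf g=(1,0,\dots,0)$ suffices. Assume $n\ge20$, and put

$$L=\lfloor n/20\rfloor,\qquad J=\lfloor\log_2N_d\rfloor,\qquad\beta=(\sqrt5-1)/2,$$

so that $1-\beta=\beta^2$. The *depth* of $\beta^d$ is $d$, and the depth of 0 is $+\infty$. A number has *level* $\ell$ if its depth lies in $[\ell-1,\ell)$. Let $d_i(r)$ be the depth of $u_i(r)$, the entry of *rank* $r$. It is nondecreasing in $r$, and $d_i(1)=0$.

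*Step 1: a common envelope.* Let $\mathbf z=(z_{ij})$, with $1\le i\le n$ and $0\le j\le J$, be a matrix whose rows are probability vectors. Starting from $D_{-1}=0$ and $h_0=0$, define

$$n_j=\sum_iz_{ij},\qquad D_j=\max\Big\{\frac{n_j}{10}-D_{j-1},\,0\Big\},\qquad h_{j+1}=h_j+D_j .$$

These quantities are continuous in $\mathbf z$. We have $D_{j-1}+D_j\ge n_j/10$, with equality when $D_j>0$. Summing over $j$ gives $h_{J+1}\ge n/20\ge L$.

Let $\lambda_i=\max_{0\le j\le J}\big(h_j-d_i(2^j)\big)$, which is finite. Associate with $\mathbf z$ the set of matrices whose $i$-th row, for every $i$, is a probability vector supported on the maximizing indices $j$. This correspondence maps a compact convex set to its nonempty convex subsets and has a closed graph. By Kakutani's theorem [15], it has a fixed point. Fix such a $\mathbf z$. Then

$$\lambda_i+d_i(r)\ge h_j\quad\text{whenever }r\ge2^j, \tag{4}$$

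with equality for $r=2^j$ if $z_{ij}>0$.

Let $R_j$ be the set of integers in $(2^{j-1},2^j]$ and let $q_j=|R_j|$. Thus $q_0=1$, and $q_j=2^{j-1}$ for $j\ge1$. By (4) and its equality case,

$$h_j-D_{j-1}\le\lambda_i+d_i(r)\le h_j\quad\text{if }z_{ij}>0\text{ and }r\in R_j. \tag{5}$$

*Step 2: the gains.* For each signal $i$, draw an index $j_i$ with probabilities $z_{ij}$. Given $j_i$, independently draw $\tau_i$ uniformly in $[0,D_{j_i-1}+D_{j_i}]$ and $\rho_i$ uniformly in $\{1,\dots,5\}$. Scale the signal by $\alpha_i=\beta^{\lambda_i+\tau_i}$. From now on, depths and levels refer to the scaled entries.

An entry of signal $i$ is a *digit* if its rank is in $R_{j_i}$, its depth is in $[h_{j_i},h_{j_i+1})$, and its level $\ell$ is at most $L$. Its *color* is $(\ell,\rho_i)$. Let $v_i(\ell,\rho)$ be the number of digits of signal $i$ with color $(\ell,\rho)$, divided by $q_{j_i}$. These vectors satisfy the assumptions of Lemma 1.

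Suppose that $j_i=j$ and $D_j>0$. By (5), the depth of each entry with rank in $R_j$ is uniform on an interval of length $n_j/10$ that contains $[h_j,h_{j+1})$. Therefore, for $1\le\ell\le L$ and $1\le\rho\le5$,

$$\mathbb E\sum_iv_i(\ell,\rho)=\frac15\sum_{j:\,D_j>0}n_j\cdot\frac{10}{n_j}\,\Big|[\ell-1,\ell)\cap[h_j,h_{j+1})\Big|=2,$$

where $|\cdot|$ denotes length. By Lemma 1, we can fix all the triples $(j_i,\tau_i,\rho_i)$ so that

$$\sum_iv_i(\ell,\rho)\ge1\quad\text{for all these }(\ell,\rho). \tag{6}$$

Let $\alpha_m$ be the largest scale factor, and set $g_i=\alpha_i/\alpha_m$. By (6), there is a digit of level 1, so $\alpha_m>\beta$.

*Step 3: the order of the samples.* Let $E_i$ consist of the entries of signal $i$ with rank in $R_{j_i}$. Give a dummy color to those that are not digits, and number each $E_i$ by Lemma 2. Place a digit of signal $i$ with number $p$ at the instant $5(p-1)+\rho_i$, provided this is at most $N_d$. Place all remaining entries of that signal at its remaining instants, in order of increasing rank.

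Consider an instant $t=5(p-1)+\rho\le N_d$ with $1\le\rho\le5$. Let $j$ be the least index with $q_j\ge p$. If $p=1$, then $j=0$. If $p\ge2$, then $j\ge2$ and $4(p-1)\ge4q_{j-1}=2^j$. In both cases $t\ge2^j$, so $j\le J$. We claim:

(a) every entry at instant $t$ has depth at least $h_j$;

(b) every level $\ell$ with $h_j+1\le\ell\le L$ occurs at instant $t$.

For (a), the case $p=1$ follows from (4) and $\tau_i\ge0$. Let $p\ge2$. A digit placed at $t$ by its number satisfies $q_{j_i}\ge p$, so $j_i\ge j$ and its depth is at least $h_{j_i}\ge h_j$. Any other entry at $t$ follows at least $4(p-1)\ge2^j$ entries of smaller rank, so (4) applies.

For (b), a digit of such a level has depth at least $h_j$ and less than $h_{j_i+1}$. Hence $j_i\ge j$ and $|E_i|\ge p$. For the color $(\ell,\rho)$, the sum in Lemma 2 is thus the whole sum (6). Some digit of this color therefore has number $p$, and it is placed at $t$.

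*Step 4: the signs.* Put $\theta=\beta^{L-1}$, and keep $t$ and $j$ as above. Let $a$ be any number with $\theta<a\le\beta^{h_j}$, and let $k$ be its level. Then $h_j<k<L$. By (b), the levels $k+1,\dots,L$ all occur at $t$. These entries are smaller than $a$, and their sum is at least

$$\sum_{\ell=k+1}^L\beta^\ell=\frac{\beta^{k+1}-\beta^{L+1}}{1-\beta}=\beta^{k-1}-\theta\ge a-\theta .$$

So every $a\in[0,\beta^{h_j}]$ is at most $\theta$ plus the sum of the entries at $t$ that are smaller than $a$. By (a) and Lemma 3, the entries at $t$ can be signed to approximate, within $\theta$, any number of modulus at most $\beta^{h_j}$.

After relabeling the instants, we may assume that $|b(t)|\le u_m(t)$ for all $t$. Since $t\ge2^j$, (4) gives $\alpha_m|b(t)|\le\beta^{h_j}$. Approximate $\alpha_mb(t)$ at each instant and divide by $\alpha_m$. The error is at most

$$\beta^{L-2}\le\beta^{-3}\beta^{n/20}\le5\cdot2^{-n/29}.$$

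This proves (3). Taking $\mathbf b=\mathbf 0$ and using (2) gives the bounds on $\mu_n$. □

Theorem 2 also limits the number of sources when they are normalized by energy. Suppose that $n$ profiles force the smallest singular value of the matrix with rows $\mathbf s_i/\|\mathbf s_i\|_2$ to be at least $\sigma>0$. Since $g_m\|\mathbf s_m\|_2\ge1$, (3) with $\mathbf b=\mathbf 0$ yields

$$n\le29\log_2\big(5\sqrt{N_d}/\sigma\big).$$

Conversely, flat profiles with $\|\mathbf u_j\|_0=16^{j-1}$ have normalized inner products of modulus at most $4^{-|i-j|}$. By Gershgorin's theorem, they guarantee $\sigma^2\ge1/3$. For fixed $\sigma\le1/\sqrt3$, the largest possible $n$ is therefore $\Theta(\log N_d)$, the same order that (1) allows.

For symmetric distributions, the freedom to choose signs costs nothing. *Any $n$ symmetric laws with essential supremum 1 admit a coupling $(X_1,\dots,X_n)$ and gains with $\|\mathbf g\|_\infty=1$ such that $|\sum_ig_iX_i|\le5\cdot2^{-n/29}$ almost surely.* To see this, apply Theorem 2 to equally spaced quantiles of the magnitudes. Pick an instant uniformly and multiply all the signals by one independent random sign. Then let $N_d\to\infty$ along a subsequence on which the gains and the joint laws converge.

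### 3.1. Consequences for approximations of the ℓ₀-norm

A thresholded count needs a normalization, and the gains cannot serve for this because they are not observable. We normalize the output instead:

$$\text{minimize }\|\mathbf y\|_0^{(\epsilon)}\quad\text{subject to }\mathbf y^T=\mathbf w^T\mathbf X,\ \ \|\mathbf y\|_\infty=1. \tag{7}$$

A thresholded count is also used in [16], to select among candidate sparse vectors. The next theorem limits first this criterion and then every other method.

**Theorem 3 (General case – impossibility)** *Let $\mathbf u_1,\dots,\mathbf u_{N_s}$ be any profiles, and put $\eta=5\cdot2^{-(N_s-1)/29}$.*

*(i) If $2\eta\le\epsilon<1$, there are $\mathbf s_2,\dots,\mathbf s_{N_s}$ with exactly the prescribed profiles such that, whatever $\mathbf s_1$ is, (7) has a global minimizer with $g_1=0$.*

*(ii) Let $\delta>\eta$, and let $\mathbf a,\mathbf a'$ be any two linearly independent signals with profile $\mathbf u_1$. There are $\delta$-admissible matrices $\mathbf S,\mathbf S'$ of full row rank, with first rows $\mathbf a$ and $\mathbf a'$, and invertible matrices $\mathbf A,\mathbf A'$ such that $\mathbf{AS}=\mathbf A'\mathbf S'$.*

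**Proof** We apply Theorem 2 to $\mathbf u_2,\dots,\mathbf u_{N_s}$.

For (i), let $\mathbf b$ be a unit impulse, so that $\mathbf b^\downarrow\le\mathbf u_m$. The resulting combination has one sample of modulus at least $1-\eta>1/2$, and its other samples have modulus at most $\eta$. After normalization, its count is 1. No feasible output has a smaller count.

For (ii), take $\mathbf b=\mathbf 0$ and put $\mathbf f=-\sum_{i\ne1,m}g_i\mathbf s_i$, so that $\|\mathbf f-\mathbf s_m\|_\infty\le\eta$. Let $c=(\delta-\eta)/2$. Keep the rows $\mathbf s_i$ for $i\ne1,m$, and define the other two rows as follows:

| | row 1 | row $m$ |
|---|---|---|
| $\mathbf X$ | $\mathbf a$ | $\mathbf a'$ |
| $\mathbf S$ | $\mathbf a$ | $\mathbf f+c\,\mathbf a'$ |
| $\mathbf S'$ | $\mathbf a'$ | $\mathbf f+c\,\mathbf a$ |

Both $\mathbf S$ and $\mathbf S'$ are $(\eta+c)$-admissible, and both arise from $\mathbf X$ by invertible row operations. Since $N_d\ge N_s$, an arbitrarily small perturbation of the kept rows gives $\mathbf X$ full row rank. After $\mathbf f$ is recomputed, $\delta$-admissibility persists because $\eta+c<\delta$. □

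If $\|\mathbf u_1\|_0\le N_d/2$, then $\mathbf a$ and $\mathbf a'$ may have disjoint supports. The mixtures then do not even determine one instant at which the first source is active.

The matrices $\mathbf A$ and $\mathbf A'$ may be ill conditioned, as the model of [2] allows. For an equivariant method such as (7), whose output is unchanged when $\mathbf X$ is multiplied on the left by an invertible matrix, the failure also occurs with $\mathbf A=\mathbf I$.

We now show that exponential precision suffices under (1).

**Theorem 4 (General case – robust extraction)** *Suppose that the profiles satisfy (1) and that their nonzero entries are at least $\gamma>0$. Put $K=(1+1/\gamma)^{N_s-1}$, and let $0<\delta\le1/(8K)$. For every $\delta$-admissible $\mathbf S$ and every invertible $\mathbf A$, each solution of (7) with $\epsilon=2\delta$ satisfies*

$$\min_\pm\|\mathbf y\pm\mathbf s_1\|_\infty<8K\delta .$$

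**Proof** Choose $\mathbf s_i^\circ$ with profile $\mathbf u_i$ and $\|\mathbf s_i-\mathbf s_i^\circ\|_\infty\le\delta$. The output $\mathbf s_1/\|\mathbf s_1\|_\infty$ is feasible. Its count is at most $\|\mathbf u_1\|_0$, because $\delta/(1-\delta)\le2\delta$. A solution $\mathbf y=\sum_ig_i\mathbf s_i$ therefore also has count at most $\|\mathbf u_1\|_0$.

By (1), for each $j\ge2$ there is an instant $t$ at which $s_j^\circ(t)\ne0$, $s_i^\circ(t)=0$ for all $i<j$, and $|y(t)|\le2\delta$. Put $B=2\delta+\delta\|\mathbf g\|_1$ and $G_j=\sum_{i\ge j}|g_i|$. At that instant we obtain $\gamma|g_j|\le B+G_{j+1}$, that is,

$$B+G_j\le(1+1/\gamma)(B+G_{j+1}).$$

Hence $B+G_2\le KB$, and

$$\|\mathbf y-g_1\mathbf s_1^\circ\|_\infty\le G_2+\delta\|\mathbf g\|_1\le KB-2\delta .$$

Both $\mathbf y$ and $\mathbf s_1^\circ$ have unit peak, so $\big||g_1|-1\big|\le KB-2\delta$. Thus $\|\mathbf g\|_1\le1+2KB$, and $B\le3\delta+2K\delta B\le3\delta+B/4$. This gives $B\le4\delta$. The distance from $\mathbf y$ to one of $\pm\mathbf s_1$ is at most $2(KB-2\delta)+\delta<8K\delta$. □

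**Corollary** *For every $N_s\ge2$,*

$$2^{-N_s-3}\le\delta^*(N_s)\le5\cdot2^{-(N_s-1)/29}.$$

**Proof** The lower bound is Theorem 4 for flat profiles, where $\gamma=1$. For the upper bound, let $\mathbf a=\mathbf u_1$, and obtain $\mathbf a'$ by replacing its first two samples $(1,x)$ by $(x,-1)$. These signals are linearly independent, and $\|\mathbf a\pm\mathbf a'\|_\infty\ge1$ for both signs. No estimate is at distance less than $1/2$ from both of them, up to sign. By Theorem 3(ii), both are compatible with the same observation once $\delta>\eta$. □

## 4. NUMERICAL EXAMPLE

Take $N_d=12$ and four flat profiles with ℓ₀-norms 1, 3, 6 and 12, the smallest values allowed by (1). Here $K=8$. At tolerance $\delta=0.001$, Theorem 4 guarantees an error below 0.064, whatever the dependence and the invertible mixing matrix.

Now write $x^{[k]}$ for $k$ consecutive samples equal to $x$, and let

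$$\mathbf s_3=(1^{[6]},0^{[6]}),\qquad\mathbf s_4=\big((-1)^{[3]},1^{[9]}\big),$$

$$\mathbf f=\tfrac12\mathbf s_3-\tfrac14\mathbf s_4=\big(0.75^{[3]},\,0.25^{[3]},\,(-0.25)^{[6]}\big).$$

The signal $\mathbf f$ is within 0.25 of $\mathbf u_2$. Let $\mathbf e_t$ be the unit impulse at $t$. The two sets of sources

$$(\mathbf e_1,\ \mathbf f+0.01\,\mathbf e_{12},\ \mathbf s_3,\ \mathbf s_4)\qquad\text{and}\qquad(\mathbf e_{12},\ \mathbf f+0.01\,\mathbf e_1,\ \mathbf s_3,\ \mathbf s_4)$$

are both 0.26-admissible. Let $\mathbf A$ be the identity with its second row replaced by $(0,100,-50,25)$. Let $\mathbf A'$ be $\mathbf A$ with its first two rows exchanged. In both cases the mixtures are $(\mathbf e_1,\mathbf e_{12},\mathbf s_3,\mathbf s_4)$, so the sparsest source may be at either end of the record.

The construction extends to any flat profiles satisfying (1). Nest the supports, and give source $i\ge2$ the gain $2^{2-i}$. At each instant, sign the first active one of these sources positively and the others negatively. The combination never exceeds $2^{2-N_s}$ in modulus. By the proof of Theorem 3(ii) and by Theorem 4, the critical tolerance of these profiles lies between $2^{-N_s-3}$ and $2^{-N_s+2}$. Each additional source thus costs about 6 dB.

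## 5. CONCLUSIONS

We asked whether the exponential cost of dependence-free extraction is peculiar to the ℓ₀-norm. It is not. Under arbitrary dependence and arbitrary invertible mixing, every guarantee based on the sorted magnitudes of the individual sources needs a precision exponential in their number. The doubling condition of [2], with criterion (7), reaches the optimal order $2^{-\Theta(N_s)}$.

We have not determined the constant in the exponent. The bound (3) is informative only for $n\ge68$, and we do not know whether $\mu_n=2^{-(n-1)}$ for $n>2$. The impossibility result also does not cover hypotheses on the signs of a source, such as nonnegativity, or on its temporal structure.

## 6. REFERENCES

[1] P. Comon and C. Jutten, Eds., *Handbook of Blind Source Separation*, Academic Press, 2010.

[2] L. T. Duarte, R. Suyama, R. Attux, J. M. T. Romano, and C. Jutten, "Blind extraction of sparse components based on ℓ₀-norm minimization," in *Proc. IEEE Statistical Signal Processing Workshop*, 2011.

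[3] E. Z. Nadalin, A. K. Takahata, L. T. Duarte, R. Suyama, and R. Attux, "Blind extraction of the sparsest component," *LNCS*, vol. 6365, 2010.

[4] C. F. Caiafa, "On the conditions for valid objective functions in blind separation of independent and dependent sources," *EURASIP J. Adv. Signal Process.*, art. 255, 2012.

[5] M. Castella, S. Rafi, P. Comon, and W. Pieczynski, "Separation of instantaneous mixtures of a particular set of dependent sources using classical ICA methods," *EURASIP J. Adv. Signal Process.*, art. 62, 2013.

[6] N. Hurley and S. Rickard, "Comparing measures of sparsity," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[7] B. Wang and R. Wang, "Joint mixability," *Math. Oper. Res.*, vol. 41, 2016.

[8] U.-U. Haus, "Bounding stochastic dependence, complete mixability of matrices, and multidimensional bottleneck assignment problems," arXiv:1407.6475, 2014.

[9] J. Niles-Weed, S. Sadovsky, and J. Shkrob, "An optimal constant for vector balancing with permutations," arXiv:2610.02127, 2026.

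[10] P. Turner, R. Meka, and P. Rigollet, "Balancing Gaussian vectors in high dimension," in *Proc. COLT*, 2020.

[11] J. Beck and T. Fiala, "'Integer-making' theorems," *Discrete Appl. Math.*, vol. 3, 1981.

[12] R. M. Karp, F. T. Leighton, R. L. Rivest, C. D. Thompson, U. V. Vazirani, and V. V. Vazirani, "Global wire routing in two-dimensional arrays," *Algorithmica*, vol. 2, 1987.

[13] H. N. Gabow, "Using Euler partitions to edge color bipartite multigraphs," *Int. J. Comput. Inf. Sci.*, vol. 5, 1976.

[14] S. Kakeya, "On the partial sums of an infinite series," *Sci. Rep. Tôhoku Imp. Univ.*, vol. 3, 1914.

[15] S. Kakutani, "A generalization of Brouwer's fixed point theorem," *Duke Math. J.*, vol. 8, 1941.

[16] L. Demanet and P. Hand, "Scaling law for recovering the sparsest element in a subspace," arXiv:1310.1654, 2013.
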